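# The sharp worst-case iteration count of a subspace method for symmetric eigenvalue optimization with two or more affine parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the largest eigenvalue of a real symmetric definite pencil $(A(x),B(x))$ that is affine in $p\ge2$ parameters ranging over a compact set. De Vlieger and Meerbergen proved that their subspace method converges, but gave no rate. Assuming exact solution of the eigenvalue problems and of the reduced problems, we show that the method reaches a certified accuracy $\epsilon$ within $O(\epsilon^{-(p-1)/2})$ iterations. The constant depends only on $p$, the spread of the spectrum and the variation of $B$. It does not depend on the matrix order or on spectral gaps. We also show that this order is attained. For every $p\ge2$ and every small $\epsilon$, there is a problem on the hypercube, with $B=I$ and spread at most one, on which the method needs $\Omega(\epsilon^{-(p-1)/2})$ iterations. In this example every computed eigenvalue is simple and every reduced problem encountered has a unique minimizer.

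**Keywords:** Eigenvalue optimization, subspace methods, quasi-convexity, iteration complexity.

**MSC:** 15A18, 65F15, 90C26, 90C60.

## 1 Introduction

Let $\lambda_{\max}(x)$ be the largest eigenvalue of

$$A(x)u=\lambda B(x)u,\qquad A(x)=A_0+\sum_{j=1}^p x_jA_j,\quad B(x)=B_0+\sum_{j=1}^p x_jB_j. \tag{1}$$

The coefficients are real symmetric matrices of order $n$, and $B(x)$ is positive definite on a compact set $\mathcal H\subset\mathbb R^p$. We want to compute $\lambda^*=\min_{x\in\mathcal H}\lambda_{\max}(x)$ when $n$ is large and $p$ is small. On a convex domain the objective is quasi-convex, and it is convex if $B$ is constant.

De Vlieger and Meerbergen [3] proposed to project (1) on the span of the eigenvectors computed so far, to minimize the largest eigenvalue of the small pencil, and to compute the next eigenvector at the minimizer. Their main theorem [3, Theorem 11] extends the convergence proof of Kelley's cutting plane method [9] to Lipschitz continuous supports. It gives convergence of the subspace method [3, Theorem 19] and of a diagonal variant [3, Theorem 15], without a rate.

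Later analyses of the subspace method give asymptotic rates. Kangal, Meerbergen, Mengi and Michiels [7] proved superlinear convergence at a smooth nondegenerate minimizer for $p=1$, and for any $p$ when eigenvectors at extra points are added. For $p=1$, Kressner, Lu and Vandereycken [10] obtained the order $1+\sqrt2$, and Kangal and Mengi [8] proved quadratic convergence of a variant at a nonsmooth minimizer. These results depend on the separation of the eigenvalues at the minimizer. They do not bound the number of iterations before the fast phase begins.

Much less is known globally. The method terminates once the subspace is the whole space, but $n$ is large. The packing argument behind [3, Theorem 11] gives $O(\epsilon^{-p})$ iterations for accuracy $\epsilon$, a bound that Lan [11, Proposition 1] made explicit for Kelley's method. Kelley's method can also need a number of iterations exponential in $p$ [13, §3.3]. We know of no earlier determination of the worst-case dependence on $\epsilon$ for the subspace method.

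We prove that, for each fixed $p\ge2$, the worst-case number of iterations over all matrix orders is

$$\Theta\big(\epsilon^{-(p-1)/2}\big),$$

when the spread of the spectrum and the variation of $B$ are bounded. The upper bound (Theorem 3) more than halves the exponent $p$. It needs no convexity, simplicity or nondegeneracy. The lower bound (Theorem 6) holds already for $B=I$, with a smooth nondegenerate minimizer, and does not rely on an unfortunate choice among minimizers or eigenvectors.

The upper bound uses an idea of Dudley [4] and of Bronshtein and Ivanov [2], who cover the boundary of a parallel body to control points and normals together. Rates of this type are known for adaptive polyhedral approximation; see Kamenev [6] and Ararat, Ulus and Umer [1]. Those results concern convex sets, and for an epigraph in $\mathbb R^{p+1}$ their exponent corresponds to $p/2$. We work instead at the single level $\lambda^*$, where the linear fractional supports become affine functions on $\mathbb R^p$. For the lower bound, we build blocks of order three whose eigenvectors together span a vector with constant Rayleigh quotient. These blocks raise the minimum of the reduced problem in very small increments.

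As in [3], eigenpairs are computed exactly, reduced problems are solved exactly and globally, and we count large eigenvalue problems.

Section 2 recalls the method and the properties that we need. Section 3 proves the upper bound, §4 the lower bound, and §5 concludes. A superscript $(k)$ denotes an iteration, $e_i$ is the $i$th coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Positive constants that depend only on $p$ are written $C_p$ or $c_p$ and may change from line to line.

## 2 Properties of the subspace iteration

For $v\ne0$ and a subspace $\mathcal V\ne\{0\}$, put

$$R_v(x)=\frac{v^TA(x)v}{v^TB(x)v},\qquad \theta_{\mathcal V}(x)=\max_{0\ne v\in\mathcal V}R_v(x)\le\lambda_{\max}(x).$$

The eigenvalues of the pencil projected on $\mathcal V$ are the *Ritz values* of $\mathcal V$, and $\theta_{\mathcal V}$ is the largest of them.

**Algorithm 1 (subspace method [3]).** Choose $x^{(1)}\in\mathcal H$. For $k=1,2,\ldots$:

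1. Compute an eigenvector $u^{(k)}$ for $\lambda_{\max}(x^{(k)})$.
2. Let $\mathcal V^{(k)}=\operatorname{span}\{u^{(1)},\ldots,u^{(k)}\}$.
3. Let $x^{(k+1)}$ minimize $\theta_{\mathcal V^{(k)}}$ over $\mathcal H$, and let $\eta^{(k+1)}$ be the minimum.

We have $\eta^{(k)}\le\lambda^*\le\lambda_{\max}(x^{(k)})$. Accuracy $\epsilon$ is therefore certified when the *gap* $\lambda_{\max}(x^{(k)})-\eta^{(k)}$ is at most $\epsilon$, which is the stopping test of [3]. The iterates are unchanged by a constant congruence transformation of the pencil.

**Definition 1.** A sequence of points $x^{(k)}\in\mathcal H$, eigenvectors $u^{(k)}$ for $\lambda_{\max}(x^{(k)})$, and numbers $\eta^{(k)}$ is *admissible* if

$$R_{u^{(i)}}(x^{(k)})\le\eta^{(k)}\le\lambda^*\qquad\text{for all } i<k. \tag{2}$$

We write $N(\epsilon)$ for the number of indices $k\ge2$ whose gap exceeds $\epsilon$.

Algorithm 1 generates admissible sequences, also when further vectors are added to the subspaces. So does the diagonal method of [3], which minimizes $\max_{i\le k}R_{u^{(i)}}$ in step 3.

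We measure a problem by the two quantities

$$\Delta=\max_{x\in\mathcal H}\lambda_{\max}(x)-\min_{x\in\mathcal H}\lambda_{\min}(x),\qquad 
\kappa=\max_{x,y\in\mathcal H,\ v\neq0}\frac{v^TB(x)v}{v^TB(y)v}.$$

Both are invariant under congruence and under affine changes of the parameters. For constant $B$ we have $\kappa=1$, however ill conditioned $B$ is.

**Lemma 1.** *For an admissible sequence, put $d^{(k)}=\lambda_{\max}(x^{(k)})-\lambda^*$. There are affine functions $\ell^{(i)}$ with $|\ell^{(i)}|\le\kappa\Delta$ on $\mathcal H$ such that*

$$\ell^{(i)}(x^{(i)})\ge d^{(i)},\qquad \ell^{(i)}(x^{(j)})\le\kappa d^{(j)}\ \text{ for all } j,\qquad \ell^{(i)}(x^{(j)})\le\eta^{(j)}-\lambda^*\le0\ \text{ for } j>i. \tag{3}$$

**Proof.** Scale $u=u^{(i)}$ so that $b(x)=u^TB(x)u$ lies in $[1,\kappa]$ on $\mathcal H$, and put

$$\ell^{(i)}(x)=u^T\big(A(x)-\lambda^*B(x)\big)u=b(x)\big(R_u(x)-\lambda^*\big).$$

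The claims follow from $|R_u-\lambda^*|\le\Delta$, from $R_u\le\lambda_{\max}$ with equality at $x^{(i)}$, and from (2). □

## 3 Convergence rate for a sequence of supports

We first bound the length of a sequence in which each point is cut off from its successors.

**Lemma 2.** *Let $p\ge2$ and $1\le\alpha\le\beta$. Let points $y_1,\ldots,y_N\in\mathbb R^p$ and affine functions $\ell_1,\ldots,\ell_N$ satisfy*

$$\ell_i(y_i)\ge1,\qquad \ell_i(y_j)\le0\ \text{ for } j>i,\qquad -\beta\le\ell_i(y_j)\le\alpha\ \text{ for all } i,j.$$

*Then $N\le C_p\,\alpha^p(\beta/\alpha)^{(p-1)/2}$.*

**Proof.** Assume $N\ge2$. Let $\mathcal Q$ be the convex hull of the points and $\mathbb B$ the unit ball. By John's theorem [5], a convex body of dimension at most $p$ lies in an ellipsoid whose concentric copy, scaled by $1/p$, lies in the body. After an affine change of variables, we may thus assume that the affine hull of $\mathcal Q$ is a linear subspace $E$ and that $p^{-1}\mathbb B\cap E\subset\mathcal Q\subset\mathbb B$. Composing $\ell_i$ with the orthogonal projector on $E$, we may assume that its gradient $g_i$ lies in $E$. Then $\|g_i\|\le p(\alpha+\beta)/2\le p\beta$.

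For $i<j$ we have $g_i^T(y_i-y_j)\ge1$. The points with $\|g_i\|<\alpha$ are therefore $1/\alpha$-separated, and there are at most $(1+2\alpha)^p$ of them.

Divide the other indices into classes $2^m\alpha\le\|g_i\|<2^{m+1}\alpha$, where $1\le2^m\le p\beta/\alpha$. Fix a class, and put $r=2^{-m/2}\le1$ and $\nu_i=g_i/\|g_i\|$. For $i$ in the class,

$$\nu_i^T(y-y_i)\le r^2\ \text{ for } y\in\mathcal Q,\qquad \nu_i^T(y_i-y_j)\ge\frac{r^2}{2\alpha}\ \text{ for } j>i. \tag{4}$$

The point $\xi_i=y_i+\nu_i$ lies in $\mathcal Q+\mathbb B$. By (4), $\xi_i+r^2\nu_i$ is not in the interior of that body, so $\xi_i$ is within distance $r$ of its boundary. The boundary is the image of the sphere of radius $3$ under the nearest point map onto $\mathcal Q+\mathbb B$, which is $1$-Lipschitz. It is therefore covered by $C_pr^{1-p}$ balls of radius $r$. Consequently the class splits into at most $C_pr^{1-p}$ groups, within each of which $\|\xi_i-\xi_j\|\le4r$.

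Consider one group. By (4), $(\nu_i-\nu_j)^T(y_i-y_j)\ge-2r^2$, so

$$\|y_i-y_j\|^2+\|\nu_i-\nu_j\|^2\le20r^2 .$$

Each of the two norms is at most $5r$, and their product is at most $10r^2$. Fix an index $o$ in the group and define the norm $\|z\|_o=5r\|z\|+|\nu_o^Tz|$. We have

$$\nu_o^T(y_i-y_o)\le r^2,\qquad \nu_o^T(y_o-y_i)\le\nu_i^T(y_o-y_i)+10r^2\le11r^2,$$

and hence $\|y_i-y_o\|_o\le36r^2$. For $i<j$ in the group,

$$\|y_i-y_j\|_o\ge\nu_i^T(y_i-y_j)\ge r^2/(2\alpha).$$

Comparing volumes of balls in this norm shows that the group has at most $(1+144\alpha)^p$ members.

The class thus has at most $C_p\alpha^p2^{m(p-1)/2}$ members. Since $p\ge2$, the sum over $m$ is geometric, which proves the lemma. □

**Theorem 3 (rate of convergence).** *Let $p\ge2$ and $0<\epsilon\le\Delta$. Every admissible sequence for the affine pencil (1) satisfies*

$$N(\epsilon)\le C_p\,\kappa^p\,(\Delta/\epsilon)^{(p-1)/2}. \tag{5}$$

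*In particular, Algorithm 1 and the diagonal method satisfy, for all $k\ge2$,*

$$\min_{i\le k}\lambda_{\max}(x^{(i)})-\eta^{(k)}\le\Delta\left(\frac{C_p\kappa^p}{k-1}\right)^{2/(p-1)}. \tag{6}$$

**Proof.** We divide the indices with gap larger than $\epsilon$ into classes, each with a scale $\delta\le\Delta$. To any finite part of a class we apply Lemma 2 with $\alpha=2\kappa$ and $\beta=2\kappa\Delta/\delta$.

For $\delta=2^{m-1}\epsilon<\Delta$ with $m\ge0$, take the indices with $\delta<d^{(k)}\le2\delta$. By Lemma 1, the functions $\ell^{(k)}/\delta$ satisfy the hypotheses of Lemma 2.

The remaining indices have $d^{(k)}\le\delta:=\epsilon/2$. As their gap exceeds $\epsilon$, they also have $\eta^{(k)}-\lambda^*<-\delta$. By Lemma 1, the functions $1+\ell^{(k)}/\delta$ satisfy the hypotheses.

Each class therefore has at most $C_p\kappa^p(\Delta/\delta)^{(p-1)/2}$ members. Summation gives (5).

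Let $g\le\Delta$ be the left side of (6), and suppose $g>0$. For both methods $\eta^{(k)}$ is nondecreasing, so the gaps at the indices $2,\ldots,k$ are all at least $g$. Applying (5) with $\epsilon\uparrow g$ gives (6). □

The same proof gives better rates under a growth condition, again uniformly in $n$.

**Corollary 4.** *In the setting of Theorem 3, suppose that $\mathcal H$ contains a ball of radius $r_0$ and that*

$$\lambda_{\max}(x)-\lambda^*\ge\mu\Delta\,(\|x-x^*\|/r_0)^q\qquad\text{on }\mathcal H,$$

*for some $x^*\in\mathcal H$, $\mu>0$ and $q\ge1$. Then $N(\epsilon)\le C(\Delta/\epsilon)^{(1-1/q)(p-1)/2}$ if $q>1$, and $N(\epsilon)\le C\log(2\Delta/\epsilon)$ if $q=1$. Here $C$ depends only on $p,\kappa,\mu,q$.*

**Proof.** The gradient of $\ell^{(i)}$ has norm at most $\kappa\Delta/r_0$. The points in a class of scale $\delta$ lie within $r_0(2\delta/(\mu\Delta))^{1/q}$ of $x^*$. Since $\ell^{(i)}(x^{(i)})\ge0$, we may take

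$$\beta=2\kappa\big[1+(2/\mu)^{1/q}(\Delta/\delta)^{1-1/q}\big]$$

in the preceding proof. Now sum over the $O(\log(2\Delta/\epsilon))$ classes. □

For smooth nonlinear parameter dependence, which [3] also allows, we use quadratic supports as in [12] and the standard lifting to a paraboloid.

**Corollary 5.** *Let $p\ge1$ and let $\mathcal H$ be compact and convex with diameter $D$. Instead of affine dependence, assume that every $R_v$ has a $\Gamma$-Lipschitz gradient on $\mathcal H$. Then admissible sequences satisfy $N(\epsilon)\le C_p\big((\Delta+\Gamma D^2)/\epsilon\big)^{p/2}$ for $0<\epsilon\le\Delta$.*

**Proof.** With $R=R_{u^{(i)}}$, put

$$\ell^{(i)}(x)=d^{(i)}+\nabla R(x^{(i)})^T(x-x^{(i)})-\tfrac\Gamma2\|x-x^{(i)}\|^2 .$$

Then $R-\lambda^*-\Gamma D^2\le\ell^{(i)}\le R-\lambda^*$ on $\mathcal H$. So (3) holds with $\kappa=1$, and $|\ell^{(i)}|\le\Delta+\Gamma D^2$. As $\ell^{(i)}$ is affine in $(x,\|x\|^2)$, the proof of Theorem 3 applies in dimension $p+1$. □

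## 4 A worst case for the subspace method

Theorem 3 uses only the individual Rayleigh quotients, whereas the subspace contains much more information. We now show that this information does not improve the worst case.

**Theorem 6 (sharpness).** *For every $p\ge2$ there are $c_p,\epsilon_p>0$ with the following property. For $0<\epsilon\le\epsilon_p$ there exist an integer*

$$N\ge c_p\,\epsilon^{-(p-1)/2},$$

*an affine pencil of order $N+p+1$ on $\mathcal H=[-1,1]^p$ with $B=I$ and $\Delta\le1$, and a starting point for Algorithm 1, such that:*

1. *The largest eigenvalue is simple at $x^{(1)},\ldots,x^{(N)}$, and each of $x^{(2)},\ldots,x^{(N)}$ is the unique minimizer of its reduced problem.*
2. *We have $\lambda_{\max}(x^{(k)})>\lambda^*+\epsilon$ for $1\le k\le N$, and $\eta^{(k)}<\lambda^*-\epsilon$ for $2\le k\le N$.*
3. *The function $\lambda_{\max}$ has a unique minimizer. It is an interior point, at which the eigenvalue is simple and has a positive definite Hessian.*

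In §4.1 we show that suitable ties between minimizers can be removed by an arbitrarily small perturbation. In §4.2 we construct a long run with ties. The two are combined in §4.3.

### 4.1 Removing ties

**Lemma 7.** *Let $\mathcal H\subset\mathbb R^p$ be a box, let $B=I$, and let $A(x)$ be affine and block diagonal of order $N>p$. Let $y^{(1)},\ldots,y^{(N)}\in\mathcal H$ satisfy the following conditions.*

*(a) Each $\lambda^{(k)}=\lambda_{\max}(y^{(k)})$ is simple. Denote its eigenvector by $u^{(k)}$, and put $\mathcal V^{(k)}=\operatorname{span}\{u^{(1)},\ldots,u^{(k)}\}$ and $\mathcal V^{(0)}=\{0\}$.*

*(b) For $1\le k<N$, the Ritz value $\eta^{(k+1)}=\theta_{\mathcal V^{(k)}}(y^{(k+1)})$ is simple and smaller than every $\lambda^{(i)}$. Its Ritz vector $v^{(k)}$ satisfies $R_{v^{(k)}}\ge\eta^{(k+1)}$ on $\mathcal H$.*

*(c) If $v^{(k)}\in\mathcal V^{(k-1)}$, then $v^{(k)}$ and $u^{(k)}$ lie in different blocks.*

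*(d) The points $y^{(2)},\ldots,y^{(p+1)}$ are vertices of $\mathcal H$.*

*Then there are affine symmetric $\tilde A$, arbitrarily close to $A$, for which Algorithm 1 applied to $(\tilde A,I)$ from $y^{(1)}$ generates $y^{(1)},\ldots,y^{(N)}$, with simple largest eigenvalues and unique reduced minimizers. The reduced minima can be taken arbitrarily close to the $\eta^{(k)}$.*

By simplicity, each $u^{(k)}$ and each $v^{(k)}$ lies in a single block, so (c) is meaningful.

**Proof.** By (b), $u^{(k+1)}\notin\mathcal V^{(k)}$, so $U=[u^{(1)},\ldots,u^{(N)}]$ is nonsingular. Put

$$S(x,t)=U^T\big(tI-A(x)\big)U.$$

In this proof a *pencil* is a symmetric matrix that is affine in $(x,t)$, with a positive definite coefficient of $t$. Its eigenvalues at $x$ are the values of $t$ at which it is singular. We allow perturbations of all coefficients of $S$, since a congruence close to $U^{-1}$ afterwards restores $B=I$. A subscript $k$ on a pencil denotes its leading principal submatrix of order $k$. Thus $S_k$ is the $k$th reduced pencil, and its largest eigenpair at $y^{(k)}$ is the simple pair $(\lambda^{(k)},e_k)$.

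Let $T$ be a pencil close to $S_k$. For $i\le k$, let $(\lambda_T^{(i)},u_T^{(i)})$ be the largest eigenpair of $T_i$ at $y^{(i)}$, with the vector close to $e_i$ and padded by zeros as needed. Call $T$ *compatible* if each of these is also an eigenpair of $T$ at $y^{(i)}$. The pencil $S_k$ is compatible. Write

$$T=\begin{bmatrix}T_{k-1}&b\\ b^T&c\end{bmatrix}.$$

If $T_{k-1}$ is compatible, then $T$ is compatible exactly when

$$b\big(y^{(i)},\lambda_T^{(i)}\big)^Tu_T^{(i)}=0\qquad\text{for } i<k. \tag{7}$$

The vectors in (7) form a basis of $\mathbb R^{k-1}$ close to the standard one. If $t_0$ is near one of the $\eta^{(j)}$, then by (b) it is separated from all $\lambda_T^{(i)}$. We can therefore enforce (7) by adding $(t-t_0)\gamma$ to $b$, where $\|\gamma\|$ is at most a constant times the violation of (7). We call this a *correction at level $t_0$*. It leaves $T(\cdot,t_0)$ unchanged.

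Call $T$ *good* if it is compatible and, for every $i\le\min(k,N-1)$, the point $y^{(i+1)}$ is the unique minimizer over $\mathcal H$ of the largest eigenvalue of $T_i$. We prove by induction that $S_k$ is a limit of good pencils. The case $k=0$ is empty. Let $1\le k<N$, put $y=y^{(k+1)}$ and $\eta=\eta^{(k+1)}$, and let $v\in\mathbb R^k$ be the coordinate vector of $v^{(k)}$.

*Step 1.* We find compatible pencils $T$ arbitrarily close to $S_k$, with $T_{k-1}=S_{k-1}$, whose largest eigenpair $(t_0,w)$ at $y$ satisfies

$$w_k\ne0,\qquad w^TT(x,t_0)w\le0\quad\text{for } x\in\mathcal H. \tag{8}$$

If $v_k\ne0$, take $T=S_k$ and use (b).

Otherwise (c) applies. The matrix $S_k(y,\eta)$ is positive semidefinite with kernel spanned by $v$, so its block containing the index $k$ is positive definite. Hence there is a vector $q$, supported in that block, with

$$q_k=1,\qquad S_k(y,\eta)q=\sigma e_k,\quad\sigma>0,\qquad v^TS_k(x,t)q\equiv0 .$$

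Let $W$ be the coefficient of $t$ in $S_k$, and normalize $v^TWv=1$. For small $\delta>0$ put $w=v+\delta q$ and $t_0=\eta+\sigma\delta^2$. Then $w_k=\delta$ and

$$S_k(y,t_0)w=\sigma\delta e_k+\sigma\delta^2Ww .$$

Let a prime denote the first $k-1$ components of a vector. Starting from $T=S_k$, add $-\sigma\delta(Ww)'$ to $b$, and add

$$\sigma\big[w'^T(Ww)'-1-\delta(Ww)_k\big]=O(\delta)$$

to $c$. Substitution gives $T(y,t_0)w=0$. Comparing values and gradients at $y$, we obtain

$$w^TT(x,t_0)w=v^TS_k(x,\eta)v+\delta^2f^T(x-y),$$

where $f$ is the gradient of $q^TS_kq$ with respect to $x$. Adding $-\frac\delta2f^T(x-y)\,w'/\|w'\|^2$ to $b$ removes the last term. Finally, make a correction at level $t_0$.

All these changes are $O(\delta)$. Since $\eta$ is simple and $t_0\to\eta$, the pair $(t_0,w)$ is the largest eigenpair at $y$ for small $\delta$. By (b), it satisfies (8).

*Step 2.* Fix such a $T$. By a further arbitrarily small change, we keep the properties from Step 1 and obtain one of the following:

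- (i) $w^TT(x,t_0)w<0$ for all $x\in\mathcal H\setminus\{y\}$;
- (ii) the affine map $x\mapsto T(x,t_0)w$ is injective.

If $k\le p$, then $y$ is a vertex by (d). Add to $c$ a small affine function of $x$ that vanishes at $y$ and is negative elsewhere on $\mathcal H$. This gives (i).

If $k>p$, then $\dim w^\perp\ge p$, so injective maps are dense among the linear maps $\mathbb R^p\to w^\perp$. There is thus an arbitrarily small $J\in\mathbb R^{k\times p}$ with $w^TJ=0$ such that $T(x,t_0)w+r(x)$ is injective, where $r(x)=J(x-y)$. Add $r'/w_k$ to $b$ and $(w_kr_k-w'^Tr')/w_k^2$ to $c$. This adds exactly $r(x)$ to $T(x,t_0)w$ and preserves (8). A correction at level $t_0$ restores compatibility, and (ii) holds.

*Step 3.* Fix this $T$. Replace its leading block by a good pencil close to $S_{k-1}$, and make a correction. This gives compatible pencils $\tilde T$ arbitrarily close to $T$. Their largest eigenpair $(\tilde t,\tilde w)$ at $y$ is close to $(t_0,w)$. Add to the last diagonal entry of $\tilde T$ the affine function

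$$\big[w^TT(x,t_0)w-\tilde w^T\tilde T(x,\tilde t)\tilde w\big]/\tilde w_k^2 .$$

It tends to zero as $\tilde T\to T$, vanishes at $y$, and does not affect (7). After this change the two quadratic forms agree for all $x$. Hence (8) and (i) carry over to $(\tilde T,\tilde t,\tilde w)$. So does (ii), which is an open condition.

Suppose that the largest eigenvalue of $\tilde T$ at $x\in\mathcal H$ is at most $\tilde t$. Then $\tilde T(x,\tilde t)$ is positive semidefinite, and (8) forces $\tilde T(x,\tilde t)\tilde w=0$. Either (i) or (ii) now gives $x=y$. Thus $\tilde T$ is good.

For $k=N$, it suffices to replace $S_{N-1}$ by a nearby good pencil and make a correction. This completes the induction.

Let $T$ be good and sufficiently close to $S$. By (a), $\lambda_T^{(i)}$ is the simple largest eigenvalue of $T$ at $y^{(i)}$. The vectors $u_T^{(1)},\ldots,u_T^{(k)}$ span the first $k$ coordinates. So Algorithm 1 has the reduced pencils $T_k$ and the iterates $y^{(k)}$, as claimed. □

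### 4.2 A block diagonal problem with a long run

Let $K\ge1$ be an integer, let $\rho>0$ be small, and put $h=\rho/K$. Throughout this subsection, $o(1)$ tends to zero as $\rho\to0$, **uniformly in $K$ and in all indices**. Constants in $O(\cdot)$ depend only on $p$. All statements hold for $\rho$ below a threshold that depends only on $p$.

We work on the box

$$\mathcal H=[-h,\tfrac12]\times[-1,1]^{p-1}.$$

The hyperplane $x_1=jh$ is called *slice $j$*. Put

$$t_j=jh^3\quad(0\le j\le K+1),\qquad \phi_s(x)=\tfrac12-sx_2-x_1^2\quad(s=\pm1).$$

Note that $t_j=o(1)h^2$. While the iterates are on slice $j$, the reduced minimum will be $t_j$. The largest eigenvalue at each iterate will be at least a constant times $h^2$.

**Marked points.** Coordinates that are not specified are zero.

- The points $X$, $Y$ and $x^*$ have $x_1=\frac12$, $x_1=-h$ and $x_1=Kh$, respectively.
- The *corner points* are the vertices $(-h,\omega_2,\ldots,\omega_p)$ with $\omega_i=\pm1$.
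- For $0\le k<K$ and $s=(-1)^k$, define three points by

$$P_k:\ x_1=(k-1)h,\ \phi_s=0;\qquad Q_k:\ x_1=kh,\ \phi_s=0;\qquad Z_k:\ x_1=kh,\ \phi_{-s}=\tfrac{63}{256}h^2 .$$

- If $p\ge3$, the *grid points* are $(z,\frac12-\|z\|^2)$ with $z\in\{0,h,\ldots,(K-1)h\}^{p-1}$. There are no grid points if $p=2$.

**Blocks.** The matrix $A(x)$ is the direct sum of the following blocks.

- Each corner point has the scalar block $40\big(\sum_{i=2}^p\omega_ix_i-p+\frac54\big)$.
- Each grid point has the scalar block $\frac12h^2+x_p-\frac12+2\sum_{i=1}^{p-1}z_ix_i-\|z\|^2$.
- The points $X$ and $Y$ share the block

$$F(x)=\begin{bmatrix}0&\frac12h^{3/2}x_1\\ \frac12h^{3/2}x_1&-\frac12hx_1-h^3\end{bmatrix}.$$

- The points $P_k,Q_k,Z_k$ share the block $G_k(x)=t_kI-M_k(x)$. With $s=(-1)^k$, $d=x_1-kh$ and $c=\frac18h^{3/2}(d-h)$, it is defined by

$$M_k(x)=\begin{bmatrix}8(\phi_s+d^2)+4hd-h^2&2d&c\\ 2d&\phi_{-s}+d^2-\frac14h^2&-c\\ c&-c&-h^3\end{bmatrix}. \tag{9}$$

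Since $\phi_s+d^2=\frac12-sx_2-2khx_1+k^2h^2$, all blocks are affine. Moreover, $\|A(x)\|\le C_p$ on $\mathcal H$.

**Lemma 8.** *The largest eigenvalue of $F$ is simple on $\mathcal H$. It equals $(\frac14+o(1))h^2$ at $X$ and $(\frac12+o(1))h^2$ on slice $-1$. On slice $0$ it equals $t_0=0$, with eigenvector $e_1$, whose Rayleigh quotient is constant. On slice $j\ge1$ it is less than $t_j$.*

*The Rayleigh quotient of the leading eigenvector at $X$ attains its minimum over $\mathcal H$ on all of slice $-1$. This minimum, denoted by $t_{-1}$, is $(-\frac12+o(1))h^3$.*

**Proof.** The matrix $F$ is never a multiple of the identity. Its largest eigenvalue $\mu\ge0$ satisfies

$$\mu\big(\mu+\tfrac12hx_1+h^3\big)=\tfrac14h^3x_1^2 .$$

This gives the stated values, and $\mu<\frac12h^2x_1$ for $x_1>0$. The eigenvector at $X$ is $(1,(1+o(1))h^{1/2})$. Its Rayleigh quotient is an affine function of $x_1$ alone, positive at $X$ and equal to $(-1+\frac12+o(1))h^3$ at $x_1=-h$. □

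Call a marked point *regular for $k$* if it is neither a corner point nor one of $P_k,Q_k,Z_k,P_{k+1}$. References to $P_K$ are to be omitted. Let $u_P$ and $u_Q$ be leading eigenvectors of $G_k$ at $P_k$ and $Q_k$.

**Lemma 9.** *For $0\le k<K$, the block $G_k$ has the following properties.*

*(i) At regular points its largest eigenvalue is less than $t_{k+2}$. At marked points on slice $k+1$, this eigenvalue is simple and equals $t_{k+1}$. Its eigenvector there is $e_3$, whose Rayleigh quotient is constant.*

*(ii) At $P_k,Q_k,Z_k,P_{k+1}$ its largest eigenvalue is simple and equals $(a+o(1))h^2$, with $a=1,\ 1,\ \frac1{256},\ \frac14$, respectively.*

*(iii) The Rayleigh quotient of $u_P$ is at most $-h^2/20$ at all marked points on slices $k-1$ and $k$, other than $P_k$, $Z_k$ and the corner points.*

*(iv) The vectors $u_P,u_Q$ span a plane whose Ritz values at $Z_k$ are less than $t_k$. This plane contains neither $e_3$ nor the leading eigenvector at $Z_k$.*

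**Proof.** Let $M'$ be the leading $2\times2$ submatrix of $M_k$.

(i) We first show that

$$M'\succeq\tfrac1{10}(h^2+d^2)I\qquad\text{at regular points.} \tag{10}$$

At $X$, $Y$, $x^*$ and the grid points, we have $x_2=o(1)$ and $|d|\le\frac12$. The diagonal of $M'$ is then $(4,\frac12)+o(1)$. Its determinant is at least $1+o(1)$ and its trace is $\frac92+o(1)$, so (10) holds.

At a point $P_j$, $Q_j$ or $Z_j$ we have $d=mh$ for an integer $m$. Also, either $\phi_s=\nu h^2$ or $\phi_{-s}=\nu h^2$, with $\nu\in\{0,\frac{63}{256}\}$. Using $\phi_s+\phi_{-s}=1+o(1)$, we find

$$\frac{\det M'}{h^2\operatorname{tr}M'}=o(1)(1+m^2)+\begin{cases}8\nu+4m(m+1)-1&\text{if }\phi_s=\nu h^2,\\ \nu+\frac12m^2-\frac14&\text{if }\phi_{-s}=\nu h^2.\end{cases} \tag{11}$$

The trace is $1+o(1)$ in the first case and $8+o(1)$ in the second.

In the first case, the only points with $m\in\{0,-1\}$ are $Q_k$, $P_k$ and $Z_{k-1}$. At $Z_{k-1}$ the expression after the brace is $\frac{31}{32}$. In the second case, the only points with $m=0$ are $Z_k$ and $P_{k+1}$. So at every regular point the expression after the brace is at least $(1+m^2)/8$. A symmetric $2\times2$ matrix with positive trace and determinant has smallest eigenvalue at least their ratio $\det/\operatorname{tr}$. This proves (10).

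The vector $g=(c,-c)^T$ has $\|g\|^2\le h^3(h^2+d^2)/16$. By (10), $g^TM'^{-1}g\le\frac58h^3<h^3$. Taking a Schur complement shows that $M_k+\operatorname{diag}(0,0,2h^3)$ is positive definite. Hence $G_k\prec t_{k+2}I$.

All marked points on slice $k+1$ are regular, and $c=0$ there. Thus $M_k=\operatorname{diag}(M',-h^3)$ with $M'\succ0$, which gives the rest of (i).

(ii) At $P_k,Q_k,Z_k,P_{k+1}$, the matrix $M'$ equals, respectively,

$$\begin{bmatrix}3h^2&-2h\\-2h&1+o(1)\end{bmatrix},\quad 
\begin{bmatrix}-h^2&0\\0&1+o(1)\end{bmatrix},\quad
\begin{bmatrix}8+o(1)&0\\0&-\frac{h^2}{256}\end{bmatrix},\quad
\begin{bmatrix}8+o(1)&0\\0&-\frac{h^2}4\end{bmatrix}.$$

Each has one eigenvalue $-(a+o(1))h^2$ and one positive eigenvalue. The last row and column of $M_k$ are $O(h^{5/2})$ at these points. The claim follows from Weyl's inequality and $t_k=o(1)h^2$.

(iii) At $P_k$ and $Q_k$, the smallest eigenvalue of $M_k$ is $-(1+o(1))h^2$. The last two eigenvector equations are

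$$\begin{bmatrix}1+o(1)&-c\\-c&(1+o(1))h^2\end{bmatrix}\begin{bmatrix}u_2\\u_3\end{bmatrix}=-u_1\begin{bmatrix}2d\\c\end{bmatrix}.$$

Here $(d,c)=(-h,-\frac14h^{5/2})$ at $P_k$, and $(d,c)=(0,-\frac18h^{5/2})$ at $Q_k$. The matrix is nonsingular, so we may take $u_1=1$. Solving gives

$$u_P=\big(1,\ (2+o(1))h,\ (\tfrac14+o(1))h^{1/2}\big)^T,\qquad u_Q=\big(1,\ O(h^3),\ (\tfrac18+o(1))h^{1/2}\big)^T. \tag{12}$$

Therefore $u_P^TM_ku_P$ equals $(3+o(1))h^2$ at $Q_k$ and $8+o(1)$ at $P_{k+1}$. By (10), it is at least $h^2/10-O(h^3)$ at regular points with $|d|\le h$. Since $\|u_P\|=1+o(1)$ and $t_k=o(1)h^2$, (iii) follows.

(iv) By (12), the span of $u_P$ and $u_Q$ has the basis $u_Q,w$, where

$$w=\big(0,\ (16+o(1))h^{1/2},\ 1\big)^T.$$

At $Z_k$ we have $d=0$ and $c=-\frac18h^{5/2}$. Hence

$$u_Q^TM_ku_Q=8+o(1),\qquad u_Q^TM_kw=O(h^{5/2}),\qquad w^TM_kw=(-1+4-1+o(1))h^3 .$$

So $M_k(Z_k)$ is positive definite on the plane, and the Ritz values of $G_k$ are less than $t_k$. Both $e_3$ and the leading eigenvector at $Z_k$ have Rayleigh quotient larger than $t_k$ there. Neither lies in the plane. □

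**Order of the points.** List all marked points except $x^*$ as $y^{(1)},\ldots,y^{(N)}$, as follows. Begin with

$$X,\quad\text{the corner points},\quad P_0,\quad Y.$$

Then, for $j=0,\ldots,K-1$, append

$$\text{the grid points on slice } j,\quad P_{j+1},\quad Q_j,\quad Z_j .$$

Each block has as many points as its order, so $A$ has order $N$. For every $p\ge2$ we have $N\ge K^{p-1}$.

**Lemma 10.** *This list satisfies the hypotheses of Lemma 7. Moreover,*

$$\lambda_{\max}(y^{(k)})\ge\big(\tfrac1{256}+o(1)\big)h^2,\qquad \eta^{(k)}\le t_{K-1},\qquad \lambda_{\max}(x^*)=t_K. \tag{13}$$

**Proof.** *Condition (a).* At a corner point, its own block equals $10$ and all other blocks have eigenvalues at most $4+o(1)$.

At every other marked point we have $|x_2|\le\frac12$, so all corner blocks are at most $-10$. The grid block for $z$ equals $\frac12h^2-\|z-z'\|^2$ at the grid point for $z'$. It equals $-\frac12+o(1)$ at marked points that are neither grid points nor corner points. Away from the corner points, a grid block is thus $\frac12h^2$ at its own point and at most $-\frac12h^2$ at the other marked points.

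By these values and Lemmas 8 and 9, the block belonging to $y^{(k)}$ has a simple largest eigenvalue of at least $(\frac1{256}+o(1))h^2$ there. At a listed point that is not a corner point, the other blocks have eigenvalues at most $o(1)h^2$, with two exceptions. At $P_0$, the block $F$ reaches $(\frac12+o(1))h^2$. At $P_{j+1}$, the block $G_j$ reaches $(\frac14+o(1))h^2$. In both cases the point's own block reaches $(1+o(1))h^2$. This proves (a) and the first part of (13), and shows that $u^{(k)}$ lies in the block belonging to $y^{(k)}$.

*Condition (b).* The space $\mathcal V^{(k)}$ is the direct sum of its parts in the blocks. By Lemma 8, the leading eigenvectors of $F$ at $X$ and $Y$ are independent, so the space contains the whole block $F$ once $Y$ has been visited. By Lemma 9(iv), it contains the whole block $G_j$ once $Z_j$ has been visited.

Let $y=y^{(k+1)}$ lie on slice $j$. One part of $\mathcal V^{(k)}$ has the simple largest Ritz value $t_j$ at $y$. Its Ritz vector is

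- $u^{(1)}$, if $j=-1$;
- $e_1$ in the block $F$, if $j=0$;
- $e_3$ in the block $G_{j-1}$, if $j\ge1$.

In each case the Rayleigh quotient of this vector is at least $t_j$ on $\mathcal H$. All other parts have smaller Ritz values at $y$:

- Scalar blocks already visited are at most $-\frac12h^2<t_{-1}$.
- For $j\ge1$, the block $F$ is below $t_j$, by Lemma 8.
- The blocks $G_i$ with $i\le j-2$ are below $t_{i+2}\le t_j$, by Lemma 9(i).
- If a block $G_i$ contributes only $u_P$, then $y$ comes after $P_i$ and not after $Q_i$ in the list. By Lemma 9(iii), its Ritz value is at most $-h^2/20<t_{-1}$.
- If a block $G_i$ contributes exactly $u_P$ and $u_Q$, then $i=j$ and $y=Z_j$, so Lemma 9(iv) applies.

Hence $\eta^{(k+1)}=t_j$ is simple. It is $o(1)h^2$ and therefore smaller than every $\lambda^{(i)}$. This proves (b) and the second part of (13).

*Conditions (c) and (d).* The vectors $u^{(k)}$ and $v^{(k)}$ share a block only if $y^{(k)}$ is $X$, $Y$ or some $Z_j$. In these cases $v^{(k)}\notin\mathcal V^{(k-1)}$. For $X$ this is trivial. For $Y$ it holds because $u^{(1)}$ is not a multiple of $e_1$, and for $Z_j$ it follows from Lemma 9(iv). Condition (d) holds because there are $2^{p-1}\ge p$ corner points.

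Finally, $x^*$ lies on slice $K$. There $G_{K-1}$ has largest eigenvalue $t_K$, and the bounds above put all other blocks below $t_K$. □

### 4.3 Proof of Theorem 6

Put $\tau=t_K=\rho h^2=\rho^3/K^2$. Fix $\rho$, depending only on $p$, so small that §4.2 applies and (13) gives $\lambda_{\max}(y^{(k)})>3\tau$ for all $k$.

By Lemmas 7 and 10, there is an affine $\tilde A$, with $\|\tilde A(x)\|\le C_p$ on $\mathcal H$, for which Algorithm 1 generates $y^{(1)},\ldots,y^{(N)}$ with simple largest eigenvalues and unique reduced minimizers. If the perturbation is small enough, its eigenvalues and reduced minima satisfy

$$\tilde\lambda_{\max}(y^{(k)})>3\tau,\qquad \tilde\eta^{(k)}<\tau,\qquad \tilde\lambda_{\max}(x^*)<2\tau. \tag{14}$$

Append to $\tilde A$ the block of order $p+1$

$$\begin{bmatrix}2\tau&\mu(x-x^*)^T\\ \mu(x-x^*)&0\end{bmatrix}.$$

Its largest eigenvalue is $\tau+\sqrt{\tau^2+\mu^2\|x-x^*\|^2}$. Choose $\mu>0$ so small that this is less than $3\tau$ on $\mathcal H$. By (14), the new block does not affect the first $N$ iterates.

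The enlarged problem has $\lambda^*=2\tau$, attained only at the interior point $x^*$. Near $x^*$, its largest eigenvalue is that of the new block, so it is simple and has a positive definite Hessian. Together with (14), this gives assertions 1–3 with accuracy $\tau$.

Map the box affinely onto $[-1,1]^p$, and divide the matrix by a constant depending only on $p$ so that $\Delta\le1$. The accuracy becomes $\epsilon_p/K^2$, for some $\epsilon_p>0$ depending only on $p$. Given $\epsilon\le\epsilon_p$, take $K=\lfloor(\epsilon_p/\epsilon)^{1/2}\rfloor$. Then $\epsilon_p/K^2\ge\epsilon$ and

$$N\ge K^{p-1}\ge c_p\,\epsilon^{-(p-1)/2}.\qquad\square$$

Adding a fixed number $r$ of leading eigenvectors per iteration does not improve the worst case. On the example above, with $A$ replaced by $A\otimes I_r$, that variant has the same reduced objective functions and hence the same iterates.

## 5 Conclusions

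For affine pencils with $p\ge2$ parameters and bounded $\Delta$ and $\kappa$, the subspace method of [3] with exact solves needs $\Theta(\epsilon^{-(p-1)/2})$ iterations in the worst case. This turns the convergence theorem of [3] into a rate that is independent of the matrix order and cannot be improved in its dependence on $\epsilon$.

The hard problems depend on $\epsilon$, as they must, because the method terminates on any fixed pencil. Their spectral gap at the minimizer is $O(\epsilon)$. They show that a simple eigenvalue and a positive definite Hessian at the solution do not, without quantitative bounds, improve the global iteration count.

The lower bound concerns the subspace method and not the optimization problem itself. We do not claim sharpness for the diagonal method, for Corollaries 4 and 5, or for the dependence of the constants on $p$ and $\kappa$.
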